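\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hXi}{\widehat{\Xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathrm{res}}
\newcommand{\drk}{\texttt{Dr.k-NN}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\Large\bf Three-Class Distributionally Robust $k$-Nearest Neighbors:\\ As Hard to Fit as Linear Programming, and NP-Hard to Tune}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \drk{} classifier of Zhu, Xie, Zhang, Gao and Xie weights its training samples by least favorable distributions. These solve a linear program over Wasserstein balls whose radius is selected by validation. We ask how much cheaper fitting and tuning can be made. With two classes of equal size and a common radius, both tasks reduce to bipartite matching. We prove lower bounds for three classes, again with equal sizes and a common radius, using only lattice points of the Euclidean plane with polynomially bounded coordinates. First, a linear feasibility problem with $N$ bits reduces to computing the minimax risk of $O(N)$ samples, and every rational polytope is an affine image of a set of optimal weights. Second, for each fixed $k\ge3$, varying the radius can make the exactly fitted classifier evaluate any given Boolean circuit on all of its inputs. Consequently, with $n$ samples, the label of one query can change $2^{\Omega(n)}$ times, and the radius alone can shatter $\Omega(n)$ queries. It is also NP-hard to decide whether some radius classifies four validation points correctly and without ties.
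\end{abstract}

\section{Introduction}

Nearest neighbor rules are popular partly because they are cheap to fit and tune. The vanilla rule needs no optimization, and every value of $k$ can be tried. Zhu et al.\ \cite{Zhu} introduced a robust variant, \drk, in which each sample casts one weighted vote for each class. The weights are the least favorable distributions (LFDs) of a minimax problem over Wasserstein balls supported on the training set. Their Theorem~1 expresses the LFDs as the solution of a finite linear program. They use this program as a layer of a neural network, and they select the radius by cross-validation.

The program is thus solved many times, and it looks much more special than a general linear program. Its constraints describe transport plans, its costs form a metric, and all samples of a class have equal mass. One may hope to replace the generic solver by a network flow algorithm, and to replace the search over radii by following the solution path. For two classes of equal size and a common radius, both improvements are possible (Proposition~\ref{prop:two}).

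In this paper we show that a third class obstructs both, even in the plane. Theorem~\ref{thm:lp} gives a reduction of linear size from general linear feasibility to the LFD program. A faster high-accuracy algorithm for this program would therefore be a faster algorithm for sparse linear feasibility. Theorem~\ref{thm:circuit} concerns the predictions made from exact LFDs with $k\ge3$ neighbors, which includes the value $k=5$ used in \cite{Zhu}. It shows that the training set can store an arbitrary circuit while the radius supplies the input. This yields exponentially many changes of prediction, a shattered set of linear size, and NP-hardness of hold-out validation when ties count as errors (Corollary~\ref{cor:tuning}).

Both theorems come from one geometric construction. The three classes send mass into a small central region from three directions that are $120^\circ$ apart. A unit of each class can meet at a central sample, and the total length of the three trips does not depend on where that sample lies. The LFD program then becomes a packing problem on points and lines. Mass may be placed only on training samples, so lines that cross elsewhere do not interact. This is why the plane causes no increase in size.

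\paragraph{Related work}
Two-class Wasserstein tests are studied in \cite{Gao,Xie}, and the link between binary adversarial risk and optimal transport is well established \cite{Pydi}. Proposition~\ref{prop:two} is an elementary instance of that link and serves only as a baseline. For several classes, Garc\'ia Trillos et al.\ \cite{GJK} give a generalized barycenter formulation, with algorithms in \cite{GJKW}. Our optimality certificates are a finite version of their duality. Lin et al.\ \cite{Lin} show that the related fixed-support barycenter program is not totally unimodular for three measures. That excludes a direct flow formulation, but it is not a reduction from linear programming.

Several structured problems are known to be as hard as linear programming. They include two-commodity flow \cite{Itai,DKZ}, three-way transportation \cite{DO}, and relaxations of labeling and three-dimensional matching \cite{PW15,PW19}. We borrow from this literature the encoding of coefficients by halving and adding. Those reductions are free to choose a graph, capacities or forbidden entries, and the planar reduction in \cite{PW15} has superlinear complexity. Here only the positions and labels of unit masses can be chosen. Line sums in three lattice directions also appear in discrete tomography, where the integer problem is NP-complete \cite{GGP}.

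Exponential regularization paths are known for support vector machines \cite{GJM} and the Lasso \cite{MY}, in examples whose dimension grows with the sample size. Our circuit simulation uses three known ideas: linear programs can carry out Boolean computations \cite{DLR}, geometrically weighted iterates of the tent map sum to a concave function \cite{Yarotsky}, and one parameter of a linear program can encode an NP search \cite{DS,SC}. The new step is to realize arbitrary programs inside the planar LFD problem and to read their solutions from nearest neighbor votes. We know of no earlier complexity lower bound for fitting or tuning \drk.

\section{Distributionally Robust $k$-NN}\label{sec:model}

This section recalls the classifier of \cite{Zhu} and specifies the instances we use.

\subsection{Least favorable distributions}

Let $\hXi$ consist of $n=MK$ distinct samples, with $K$ in each of $M$ classes. Write $y(u)$ for the label of $u$. It is convenient to give each sample mass one. A \emph{plan} is a function $\gamma:\hXi\times\hXi\to\R_+$ with $\sum_\xi\gamma(u,\xi)=1$ for every $u$. Its weights and costs are
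\[
p_m(\xi)=\sum_{u:\,y(u)=m}\gamma(u,\xi),\qquad
c_m(\gamma)=\sum_{u:\,y(u)=m}\ \sum_\xi\gamma(u,\xi)\|u-\xi\|,\qquad
c(\gamma)=\sum_m c_m(\gamma).
\]
For a common radius $\vartheta\ge0$, the program in \cite[Theorem~1]{Zhu}, multiplied by $K$, reads
\begin{equation}\label{eq:lfd}
\min_\gamma\ J(\gamma):=\sum_{\xi\in\hXi}\max_m p_m(\xi)
\qquad\text{subject to}\qquad c_m(\gamma)\le K\vartheta,\quad 1\le m\le M.
\end{equation}
Each optimal plan gives LFDs $P_m^*=p_m/K$. The quantity $V(\vartheta)=M-\min J/K$ is the minimax sum of the $M$ error probabilities.

\subsection{Predictions and tuning}

The vote for class $m$ at a query $\zeta$ is the sum of $P_m^*$ over the $k$ samples nearest to $\zeta$. We say that the rule \emph{returns} $m$ if this vote is strictly the largest. It is \emph{correct} on a labeled query if it returns the label, so a tie counts as an error.

The optimizer of \eqref{eq:lfd} need not be unique. A \emph{selection} chooses LFDs for each radius. It \emph{shatters} a set of queries if every assignment of the labels $1,2$ to them is returned at some radius. Our lower bounds hold for every selection.

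Let $e_1,e_2,e_3$ be unit vectors in the Euclidean plane with $e_1+e_2+e_3=0$. A \emph{planar sample} has three classes of equal size and consists of distinct points of the lattice $\Z e_1+\Z e_2$. Its coordinates in this basis are bounded by a fixed polynomial in $n$.

\section{Theoretical Properties}\label{sec:results}

We begin with two classes and then give the lower bounds for fitting and tuning. Section~\ref{sec:construction} describes the construction, and Appendix~\ref{app} contains the proofs.

\subsection{Two Classes}

\begin{prop}\label{prop:two}
Let $M=2$, with any metric in place of the Euclidean one. Then $KV(\vartheta)$ is the largest size of a fractional matching between the classes whose total length is at most $2K\vartheta$. Some selection is affine in $\vartheta$ on each of $K+1$ intervals covering $[0,\infty)$. This selection shatters only $O(\log n)$ queries, and its best radius for a validation set can be found with polynomially many arithmetic operations.
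\end{prop}

By binary search on the size of the matching, $V(\vartheta)$ requires $O(\log n)$ minimum-cost flows. These take time $n^{2+o(1)}$ for polynomially bounded integer distances \cite{Chen}.

\subsection{Expressiveness of the LFD Program}

Let $A$ be an integer matrix with $r$ columns and no zero row or column. Let $b$ be an integer vector and $U\ge1$ a power of two. Write $W$ for the largest absolute entry of $A$ and $b$. Let $N\ge2$ be the total number of binary digits of their nonzero entries, plus $\log_2U$. Put
\[
F=\{x\in[0,U]^r:Ax=b\},\qquad \res=\min_{x\in[0,U]^r}\|Ax-b\|_\infty .
\]

\begin{thm}\label{thm:lp}
With $O(N)$ arithmetic operations on $O(\log N)$-bit integers, one can construct a planar sample with $n=O(N)$ and rational numbers $\vartheta$ and $V_0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $F\neq\emptyset$, then $V(\vartheta)=V_0$. Moreover, for designated samples $h_1,\dots,h_r$ and a known power of two $\kappa$,
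\[
\big\{\big(KP_1^*(h_i)-1\big)_{i\le r}:\ (P_1^*,P_2^*,P_3^*)\text{ are LFDs}\big\}=\kappa F .
\]
\item[(ii)] In all cases, $V(\vartheta)\le V_0-\res/(N^{O(1)}UW)$.
\end{enumerate}
\end{thm}

The box loses no generality. If $A$ and $b$ have $N_0$ digits, Cramer's rule places every vertex of $\{x\ge0:Ax=b\}$ in $[0,2^{N_0}]^r$. General linear feasibility therefore reduces to \eqref{eq:lfd} with linear size, and every rational polytope is an affine image of a set of LFDs.

Part (ii) extends the reduction to approximate solvers. Suppose that, for some $a\ge1$, the risk of a planar sample can be computed to any fixed inverse polynomial accuracy in time $n^{a+o(1)}$. Then, for polynomially bounded $U$ and $W$, feasible systems can be distinguished from those with inverse polynomial residual in time $N^{a+o(1)}$.

\subsection{Tuning the Radius}

Let $\Gamma:\{0,1\}^L\to\{0,1\}^q$ be a circuit of two-input NAND gates, and let $|\Gamma|$ count its inputs and gates.

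\begin{thm}\label{thm:circuit}
Let $k\ge3$. In time polynomial in $|\Gamma|+kq$, one can construct a planar sample with $n=O(|\Gamma|+kq)$, queries $\zeta_1,\dots,\zeta_q$, and three further labeled queries, called guards, with the following properties.
\begin{enumerate}
\item[(i)] For each $\sigma\in\{0,1\}^L$ there is a radius $\vartheta_\sigma$ at which, for all LFDs, the rule is correct on the guards and returns $1+\Gamma_i(\sigma)$ at each $\zeta_i$.
\item[(ii)] Take any radius $\vartheta\ge0$ and any LFDs for which the rule is correct on the guards. Then there is $\sigma\in\{0,1\}^L$ such that the rule returns $1$ at every $\zeta_i$ with $\Gamma_i(\sigma)=0$.
\end{enumerate}
\end{thm}

The guards exclude the radii at which the simulation is not in force. This lets us draw conclusions about tuning over the whole half-line.

\begin{cor}\label{cor:tuning}
Let $k\ge3$. The following hold whichever selection is used.
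\begin{enumerate}
\item[(a)] For every $L$, some planar sample with $n=O(L+k)$ has a query whose label changes at least $2^{L-1}$ times as the radius increases.
\item[(b)] For every $q$, some planar sample with $n=O(kq)$ has $q$ shattered queries.
\item[(c)] For fixed $k$, given a planar sample and four labeled queries, it is NP-hard to decide whether some radius makes the rule correct on all four.
\end{enumerate}
\end{cor}

For fixed $k$, part (b) is optimal up to a logarithm. With three classes, the standard form of \eqref{eq:lfd} has $O(n)$ rows and $O(n^2)$ columns, and each basis is optimal on an interval of radii. Some selection therefore has $2^{O(n\log n)}$ affine pieces. Each piece yields $O(q)$ label patterns on $q$ queries, so this selection shatters only $O(n\log n)$ queries.

\section{Proposed Construction}\label{sec:construction}

The training sets in both theorems are built in four steps.

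\medskip\noindent{\bf Step 1.} [\textit{Unit equations}]
A \emph{unit system} has nonnegative variables, each occurring at least once. Every equation states that a sum of one, two or three variables equals $1$, with repetition allowed. Unless stated otherwise, variables come in pairs $v,\bar v$ with the equation $v+\bar v=1$. The relations $v=1$, $v=a$, $v=a/2$ and $v=a+a'$ on $[0,1]$ are expressed by
\begin{equation}\label{eq:arith}
v=1,\qquad v+\bar a=1,\qquad v+v+\bar a=1,\qquad a+a'+\bar v=1 .
\end{equation}

\medskip\noindent{\bf Step 2.} [\textit{Hubs}]
Suppose the system has $D'$ variables with $D$ occurrences in total. Number the occurrences $1,\dots,D$ and the equations $2D+1,2D+2,\dots$. Put $Q=3D$. Writing points as $\alpha e_1+\beta e_2$, define for $1\le i\le Q$
\[
L_1(i)=\{\beta=-i\},\qquad L_2(i)=\{\alpha=iQ\},\qquad L_3(i)=\{\alpha-\beta=i(Q+1)\}.
\]
The line $L_m(i)$ is parallel to $e_m$, and the three lines with index $i$ are concurrent. For occurrence $j$, lying in equation $i$, create the \emph{hubs}
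\begin{align*}
h_j^1&=L_1(j)\cap L_2(j)\cap L_3(j), & h_j^2&=L_1(j)\cap L_2(D+j),\\
h_j^3&=L_2(D+j)\cap L_3(i), & h_j^4&=L_2(j)\cap L_3(j').
\end{align*}
Here $j'$ is the next occurrence of the same variable, and $h_j^4$ is omitted if there is none. Give $h_j^2$ the label $3$ and the other hubs the label $1$.

An \emph{$m$-line} is a line through a hub parallel to $e_m$. Sums over $\ell$ range over all such lines. We \emph{mark} the lines $L_1(j)$ and $L_2(D+j)$, the line $L_3(i)$ of each equation, and the two lines defining each $h_j^4$. For a function $z$ on the hubs, put
\[
z(\ell)=\sum_{h\in\ell}z(h),\qquad |z|=\sum_hz(h),\qquad
\eta(z)=\sum_{\ell\text{ marked}}\big(1-z(\ell)\big).
\]
Let $\Pi=\{z\ge0: z(\ell)\le1\text{ for all }\ell\}$.

\medskip\noindent{\bf Step 3.} [\textit{Satellites}]
Let $s_m(\xi)=\langle\xi,e_m\rangle$, so that $s_1+s_2+s_3=0$. All hubs lie within distance $B=O(D^2)$ of the origin. Choose an integer $R\ge100(B+4)$ and integers $g_\ell\ge0$, and set
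\[
\eps=\frac1{100R\,(2+\max_\ell g_\ell)},\qquad R_\ell=R-\eps g_\ell,\qquad
\lambda_\tau=\frac{2}{3(R+\eps\tau)}\quad(|\tau|\le2).
\]
On each $m$-line $\ell$, place an \emph{outer satellite} of class $m$ at $s_m=R_\ell$. For each hub on $\ell$ whose label is not $m$, add an \emph{inner satellite} of class $m$ on $\ell$, at $s_m=R_\ell-1,R_\ell-2,\dots$ in turn. The hubs and satellites form the \emph{core}.

\medskip\noindent{\bf Step 4.} [\textit{Three copies}]
Let $X$ be the core together with any auxiliary samples. Rotate $X$ by $120^\circ$ and $240^\circ$ about a distant lattice point, shifting the labels cyclically by one and by two. Choose the center so that the copies are more than $10R$ apart, and the two new copies are more than $10R$ from every query. Their union $S$ has $K=|X|$ samples in each class.

In both applications, $R$ and $g_\ell$ are polynomial in $n$, and all coordinates have a common denominator of polynomial size. Multiplying the points and radii by this denominator gives a planar sample. We work before this last scaling.

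\section{Conclusion}

For three classes in the plane, the linear program of \cite{Zhu} is as expressive as a general one. Its radius, although a single number, can drive an arbitrary circuit, so a search over polynomially many efficiently chosen radii cannot always find the best one unless $\mathrm P=\mathrm{NP}$. These are worst-case statements. Theorem~\ref{thm:circuit} concerns exact LFDs and a hold-out set, and it says nothing about typical data or solvers stopped early. Tuning with $k\in\{1,2\}$ and the case of one-dimensional features are left open.

\appendix

\section{Proofs for Section~\ref{sec:results}}\label{app}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
We have $J=2K-\sum_\xi\min(p_1(\xi),p_2(\xi))$. Given a feasible plan, pair up $\min(p_1(\xi),p_2(\xi))$ units of the two classes at each $\xi$. Their origins form a fractional matching of size $2K-J$. By the triangle inequality, its length is at most $2K\vartheta$.

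Conversely, let $\mu$ be a fractional matching of length at most $2K\vartheta$. For each pair $u,v$, let each endpoint send $\mu(u,v)/2$ to the other. Each class spends at most $K\vartheta$, and $2K-J$ equals the size of $\mu$. This proves the formula for $V$.

Take shortest matchings of sizes $0,\dots,K$. By integrality of minimum-cost flows, interpolating between consecutive ones gives a shortest fractional matching of every intermediate size. Beyond the last length, keep the perfect matching. This defines a selection with $K+1$ affine pieces. On each piece, the vote difference at a query is affine in $\vartheta$. Thus $q$ queries have $O(qK)$ sign patterns, and these can be enumerated. Shattering requires $2^q=O(qK)$, so $q=O(\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

We use three lemmas, which also serve in the proof of Theorem~\ref{thm:circuit}.

Plans, $J$ and $c$ are defined on any labeled set, whatever its class sizes. For $\lambda\ge0$, call a plan \emph{$\lambda$-optimal} if it minimizes $J+\lambda c$ with no budget constraint. A \emph{certificate} is a triple of nonnegative functions on the samples such that $f_1+f_2+f_3\le1$ and
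\begin{equation}\label{eq:cert}
f_{y(u)}(u)-f_{y(u)}(\xi)\le\lambda\|u-\xi\|\qquad\text{for all samples }u,\xi .
\end{equation}
A plan \emph{matches} the certificate if the following hold:
\begin{enumerate}
\item[(C1)] $f_m(\xi)>0$ implies $p_m(\xi)=\max_{m'}p_{m'}(\xi)$;
\item[(C2)] $\max_mp_m(\xi)>0$ implies $\sum_mf_m(\xi)=1$;
\item[(C3)] $\gamma(u,\xi)>0$ implies equality in \eqref{eq:cert}.
\end{enumerate}

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] If some plan matches a certificate, then the plans matching it are exactly the $\lambda$-optimal ones. There is always such a certificate with every $f_m$ $\lambda$-Lipschitz.
\item[(b)] For $\lambda>0$, a $\lambda$-optimal plan moves no mass farther than $1/\lambda$. Hence parts that are more than $1/\lambda$ apart are optimized separately.
\item[(c)] Let $S$ be as in Step 4. For every $\vartheta\ge0$ there is $\lambda\ge0$ such that all optimizers of \eqref{eq:lfd} on $S$ are $\lambda$-optimal.
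\item[(d)] Let $\gamma$ be $\lambda_\tau$-optimal on $X$, and let $K\vartheta=c(\gamma)$. Then three copies of $\gamma$ form an optimizer of \eqref{eq:lfd} on $S$. Every optimizer restricts to a $\lambda_\tau$-optimal plan on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every plan and certificate satisfy
\[
J+\lambda c\ \ge\ \sum_{\xi,m}f_m(\xi)p_m(\xi)+\lambda c\ \ge\ \sum_uf_{y(u)}(u).
\]
The first inequality is tight exactly under (C1) and (C2), and the second exactly under (C3). By linear programming duality, the minimum of $J+\lambda c$ is the maximum of $\sum_u\psi(u)$ subject to $\psi(u)\le\pi_{y(u)}(\xi)+\lambda\|u-\xi\|$, $\pi\ge0$ and $\sum_m\pi_m\le1$. Given a maximizer, put
\[
f_m(\xi)=\max\Big\{0,\ \max_{u:\,y(u)=m}\big(\psi(u)-\lambda\|u-\xi\|\big)\Big\}.
\]
Then $f_m$ is $\lambda$-Lipschitz, $f_m\le\pi_m$, and $f_{y(u)}(u)\ge\psi(u)$. So this certificate attains the bound.

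(b) Returning mass $t$ to its origin from distance $d$ raises $J$ by at most $t$ and lowers $\lambda c$ by $\lambda dt$.

(c) The optimal Lagrange multipliers of the three budget constraints form a nonempty convex set. The rotation of $S$ makes this set invariant under cyclic shifts. It therefore contains a point $(\lambda,\lambda,\lambda)$.

(d) By (b), the tripled plan $\gamma^{(3)}$ is $\lambda_\tau$-optimal on $S$. Each class spends exactly $c_1(\gamma)+c_2(\gamma)+c_3(\gamma)=K\vartheta$. Every feasible $\gamma'$ thus satisfies
\[
J(\gamma')\ \ge\ J(\gamma')+\lambda_\tau\big(c(\gamma')-3K\vartheta\big)\ \ge\ J(\gamma^{(3)}).
\]
Equality forces $\gamma'$ to be $\lambda_\tau$-optimal, and (b) applies again.
\end{proof}

\begin{lemma}\label{lem:layout}
The hubs of Step 2 have the following properties.
\begin{enumerate}
\item[(a)] They are distinct, and each $m$-line contains at most three. A hub of class $m$ has the smallest value of $s_m$ among the hubs on its $m$-line. The $1$-line through $h_j^3$ is unmarked and contains no other hub.
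\item[(b)] Solutions of the unit system correspond bijectively to the points $z\in\Pi$ with $\eta(z)=0$. If $j$ is an occurrence of $v$, then $z(h_j^1)=z(h_j^3)=v$ and $z(h_j^2)=z(h_j^4)=1-v$. Moreover, $|z|=2D-D'+\sum_vv$.
\item[(c)] For any $z\in\Pi$, give each variable the value $z(h_j^1)$ at its first occurrence $j$. Then the formulas for single hubs in (b) hold within $\eta(z)$, the equations hold within $4\eta(z)$, and the formula for $|z|$ holds within $4D\eta(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The third line through $L_1(i)\cap L_2(i')$, $L_1(i)\cap L_3(i')$ or $L_2(i)\cap L_3(i')$ is, respectively,
\begin{equation}\label{eq:third}
\alpha-\beta=i'Q+i,\qquad \alpha=i'(Q+1)-i,\qquad -\beta=i'+(i'-i)Q .
\end{equation}
Each right side is injective on $\{1,\dots,Q\}^2$, and the diagonal $i=i'$ gives the indexed lines. So the third line through $h_j^2$, $h_j^3$ or $h_j^4$ is not an indexed line and contains no other hub. Its direction is the label of that hub. The only other hub on the $1$-line of $h_j^1$ is $h_j^2=h_j^1+DQe_1$. The marked lines carry exactly the sets
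\[
\{h_j^1,h_j^2\},\quad\{h_j^2,h_j^3\},\quad\{h_j^1,h_j^4\},\quad\{h_j^4,h_{j'}^1\},\quad\{h_j^3:j\text{ lies in equation }i\},
\]
and every unmarked line has one hub. This proves (a).

The first four kinds of lines join the hubs of one variable into a tree. When they are tight, the values on this tree alternate between $v$ and $1-v$. Lines of the last kind then express the equations. A variable with $d$ occurrences contributes $d(1+v)+(d-1)(1-v)=2d-1+v$ to $|z|$, which proves (b). For (c), the error along a path in the tree is at most the sum of $1-z(\ell)$ over its lines. Each equation has at most three terms, and there are at most $4D$ hubs.
\end{proof}

The next lemma is the geometric part of the argument. Define
\[
\Phi_\tau(z)=3\tau|z|+\sum_\ell g_\ell\,z(\ell).
\]

\begin{lemma}\label{lem:core}
Let $|\tau|\le2$. The weights of the $\lambda_\tau$-optimal plans on the core are exactly the following, where $z$ ranges over the maximizers of $\Phi_\tau$ on $\Pi$:
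\begin{itemize}
\item at a hub $h$, all three weights equal $1+z(h)$;
\item at the outer satellite of an $m$-line $\ell$, we have $p_m=1-z(\ell)$;
\item all other weights vanish.
\end{itemize}
For explicit constants $J_0$ and $c_0\ge0$, independent of $\tau$ and $z$, these plans satisfy
\begin{equation}\label{eq:Jc}
J=J_0-2|z|,\qquad c=c_0+3R|z|-\eps\sum_\ell g_\ell z(\ell).
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_\tau$, so that $0.66\le\lambda R\le0.67$. Put
\[
\omega_\ell=\tfrac23-\lambda R_\ell=\lambda\eps(\tau+g_\ell),\qquad \delta=\frac{\lambda}{100R}.
\]
The choice of $\eps$ gives $|\omega_\ell|\le\delta$.

\emph{The plans.} Fix $z\in\Pi$. Let each hub keep its own mass. On an $m$-line $\ell$, take all the mass of the inner satellites and the amount $z(\ell)$ from the outer one. Deliver $z(h)$ to each hub $h\in\ell$ of class $m$, and $1+z(h)$ to each other hub on $\ell$. This plan $\gamma_z$ has the stated weights. Since $\sum_\ell z(\ell)=3|z|$, we get $J=J_0-2|z|$, where $J_0$ is the number of hubs plus the number of lines.

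Each move of class $m$ has length $s_m(u)-s_m(\xi)$. With $c_0$ the cost at $z=0$, the cost is
\[
c_0+\sum_\ell R_\ell z(\ell)-\sum_hz(h)\sum_ms_m(h).
\]
The last sum vanishes, which gives \eqref{eq:Jc}. Hence
\begin{equation}\label{eq:pen}
J+\lambda c=J_0+\lambda c_0-\sum_\ell\omega_\ell z(\ell)=J_0+\lambda c_0-\lambda\eps\,\Phi_\tau(z).
\end{equation}

\emph{The certificate.} The dual of maximizing $\sum_\ell\omega_\ell z(\ell)$ over $\Pi$ is to minimize $\sum_\ell\mu_\ell$ subject to $\mu\ge0$ and
\[
\rho(h):=\sum_{\ell\ni h}(\mu_\ell-\omega_\ell)\ge0\qquad\text{for every hub }h.
\]
Take an optimal $\mu$. Then $\mu_\ell\le3\delta$, since a larger value could be lowered. It follows that $\rho(h)\le12\delta$. If $\xi$ is a hub or a satellite of class $m$, and $\ell$ is its $m$-line, define
\[
f_m(\xi)=\tfrac13+\lambda s_m(\xi)+\omega_\ell-\mu_\ell+
\begin{cases}\rho(\xi),&\xi\text{ is a hub of class }m,\\0,&\text{otherwise.}\end{cases}
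\]
Put $f_m=0$ on the satellites of the other classes. At a hub, the three values lie in $(0.3,0.4)$ and sum to $1$. At the satellite with $s_m=R_\ell-i$, the only nonzero value is $1-\mu_\ell-i\lambda\in(0,1]$.

We verify \eqref{eq:cert} for $u$ of class $m$ and $\xi\ne u$, in three cases.

First, let $\xi$ be a satellite of another class. Satellites of class $m'$ lie within $R/100$ of $Re_{m'}$. If $u$ is a satellite, then $\lambda\|u-\xi\|\ge0.66(\sqrt3-0.02)>1$. If $u$ is a hub, then $\lambda\|u-\xi\|>0.6$. In both cases \eqref{eq:cert} is strict.

Second, let $\xi$ be a hub or a satellite of class $m$ on a different $m$-line. Parallel lattice lines are at least $\sqrt3/2$ apart, and $\|u-\xi\|\le2R$. Therefore
\[
\|u-\xi\|-|s_m(u)-s_m(\xi)|\ge\frac{3/4}{4R}=\frac3{16R}.
\]
At both points, $f_m-\frac13-\lambda s_m$ lies in $[-4\delta,13\delta]$. Since $17\delta<3\lambda/(16R)$, inequality \eqref{eq:cert} is again strict.

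Third, let $\xi$ be a hub or a satellite of class $m$ on the $m$-line of $u$. If $u$ is a hub, Lemma~\ref{lem:layout}(a) gives $s_m(\xi)\ge s_m(u)+1$. Thus $f_m(u)-f_m(\xi)\le12\delta-\lambda<0$. If $u$ is a satellite, then $f_m(u)-f_m(\xi)$ equals $\lambda(s_m(u)-s_m(\xi))$, reduced by $\rho(\xi)$ when $\xi$ is a hub of class $m$. So \eqref{eq:cert} holds. It is tight exactly when $s_m(\xi)<s_m(u)$ and there is no reduction.

\emph{The optimal plans.} Let $z$ maximize $\Phi_\tau$. Complementary slackness gives $\rho(h)=0$ when $z(h)>0$, and $\mu_\ell=0$ when $z(\ell)<1$. Hence $\gamma_z$ matches $f$. By Lemma~\ref{lem:dual}(a), $\gamma_z$ is $\lambda$-optimal, and every $\lambda$-optimal plan matches $f$.

Take any such plan. By (C3), hubs keep their mass, and satellites of class $m$ move mass only along their own lines, in the direction $-e_m$. By (C1), the three weights at a hub $h$ agree. Their common value is $1+z(h)$ for some $z(h)\ge0$. By (C2), the inner satellites have weight zero. Conservation of mass on $\ell$ leaves $1-z(\ell)$ at the outer satellite, so $z\in\Pi$.

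All moves of class $m$ have direction $-e_m$, so the weights determine the cost. Thus \eqref{eq:Jc} and \eqref{eq:pen} hold for this plan, and $z$ must maximize $\Phi_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We first write a unit system for $F$. Let $\kappa_0=2^{-\lceil\log_2N\rceil}$ and $\kappa=\kappa_0/U$. Both constants are produced from $1$ by $O(N)$ halvings. Introduce variables $x_i'$ standing for $\kappa x_i$, with slack variables $x_i''$ and equations $x_i'+x_i''=\kappa_0$.

Rearrange each row of $Ax'=\kappa b$ so that both sides are nonnegative integer combinations of $x_1',\dots,x_r',\kappa$. Pad the coefficients in that row to a common number $d$ of binary digits. Evaluate each side from the least significant digit upward. At each digit, halve the running total and then add the terms whose coefficient has a one there. All totals are at most $N\kappa_0\le1$, and the final total is $2^{1-d}$ times the side. Equate the two final totals. By \eqref{eq:arith}, this is a unit system with $D=O(N)$, and its solutions project onto $\kappa F$.

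Now take any $z\in\Pi$ and assign values as in Lemma~\ref{lem:layout}(c). Each operation has error $O(\eta(z))$. So do the two constants, because halving contracts errors. Clipping $x_i'$ to $[0,\kappa_0]$ changes it by $O(\eta(z))$. Each final total therefore has error $O(N\eta(z))$. Undoing the scaling gives
\begin{equation}\label{eq:res}
\res=O(N^2UW)\,\eta_*,\qquad\text{where }\eta_*=\min_{z\in\Pi}\eta(z).
\end{equation}

Let $X$ be the core, with $R=O(N^2)$, $g_\ell=1$ on marked lines and $g_\ell=0$ elsewhere. Let $\nu$ be the number of marked lines, so that $\Phi_0=\nu-\eta$. All variables are paired, so $\eta(z)=0$ implies $|z|=z_0:=2D-D'/2$. Define
\[
J_*=J_0-2z_0,\qquad c_*=c_0+3Rz_0-\eps\nu,\qquad \vartheta=c_*/K,\qquad V_0=3-3J_*/K .
\]
The points and these numbers take $O(N)$ operations on $O(\log N)$-bit integers to compute.

If $F\ne\emptyset$, the maximizers of $\Phi_0$ are the points with $\eta=0$. By \eqref{eq:Jc}, their plans all have $J=J_*$ and $c=c_*$. Lemmas~\ref{lem:dual}(d) and~\ref{lem:core} now give (i), where $h_i$ is the hub $h_j^1$ of the first occurrence of $x_i'$.

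In general, \eqref{eq:pen} shows that the minimum of $J+\lambda_0c$ on $X$ is $J_*+\lambda_0c_*+\lambda_0\eps\eta_*$. By Lemma~\ref{lem:dual}(b), the minimum on $S$ is three times as large. A feasible plan on $S$ has $c\le3c_*$, and hence $J\ge3J_*+3\lambda_0\eps\eta_*$. Since $\lambda_0\eps/K\ge N^{-O(1)}$, part (ii) follows from \eqref{eq:res}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circuit}}

\begin{proof}
\emph{A circuit with one real input.} For $a,b\in[0,1]$, put $a\uparrow b=\min(1,2-a-b)$. Each operation below uses a bounded number of these gates and the constant $1$:
\begin{align*}
\neg a&=a\uparrow1=1-a, & a\oplus b&=(\neg a)\uparrow(\neg b)=\min(1,a+b),\\
a\odot b&=\neg(a\uparrow b)=\max(0,a+b-1), & \min(a,b)&=a\odot((\neg a)\oplus b),\\
T(a)&=(a\oplus a)\odot(a\uparrow a)=\min(2a,2-2a), & \chi(a)&=(a\odot a)\oplus(a\odot a).
\end{align*}
The function $\chi$ is $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. Given $x\in[0,1]$, feed $\chi(T^{2j-2}(x))$ to input $j$ of $\Gamma$, where powers denote iteration. Replace each NAND by $1-\min(a,b)$, and apply $\chi$ to each output. Call the results $o_1(x),\dots,o_q(x)$. They have two properties.
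\begin{enumerate}
\item[(P1)] For each $\sigma$, we have $o(x)=\Gamma(\sigma)$ on an interval $I_\sigma$ of length $4^{-L}$.
\item[(P2)] For each $x$ there is $\sigma$ such that $\Gamma_i(\sigma)=0$ implies $o_i(x)=0$.
\end{enumerate}
For (P1), note that $T^2$ maps both $[0,\frac14]$ and $[\frac34,1]$ affinely onto $[0,1]$. Let $I_\sigma$ be the set of $x$ for which $T^{2j-2}(x)$ lies in the first interval when $\sigma_j=0$ and in the second when $\sigma_j=1$. For (P2), obtain $\sigma$ by rounding the inputs to nearest bits. By induction, a wire with Boolean value $0$ has real value at most $\frac12$, and a wire with Boolean value $1$ has real value at least $\frac12$.

List the $\uparrow$ gates in topological order. There are $t=O(|\Gamma|+q)$ of them, with values $v_1^*(x),\dots,v_t^*(x)$. Since $v_i^*$ is $2^i$-Lipschitz, the function $\phi(x)=\sum_i8^{-i}v_i^*(x)$ is $\frac13$-Lipschitz.

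\medskip\emph{The unit system.} Take variables for $x$, the constant $1$, and $v_1,\dots,v_t$. For gate $i$ with inputs $a,b$, introduce fresh variables and impose
\[
a+a'+a''=1,\qquad b+b'+b''=1,\qquad a'+b'+\bar v_i=1.
\]
These can be solved exactly when $0\le v_i\le a\uparrow b$. Using \eqref{eq:arith}, impose $w_{t+1}=0$ and $w_i=v_i/8+w_{i+1}/8$. Then $w_1=\sum_i8^{-i}v_i$. Add one unpaired variable $x'$ with $x'+\bar x=1$, so that the sum of all variables is a constant plus $x$.

For each output, with variable $v$, add $k-1$ copies of the equation $v+\bar v=1$. Number these copies consecutively, and number their occurrences of $v$ consecutively in the same order. By the last formula in \eqref{eq:third}, the $1$-lines through the corresponding hubs $h_j^3$ are $k-1$ consecutive lattice lines. Call them the \emph{band} of that output. Different bands are disjoint, and $D=O(|\Gamma|+kq)$.

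Take $R=O(D^2)$ with $R\ge k^2$. Put $g_\ell=g^*$ on marked lines, where $g^*$ is chosen below. Put $g_\ell=1$ on the $1$-line of $h_j^3$ for one occurrence $j$ of $w_1$, and $g_\ell=0$ elsewhere.

\medskip\emph{The maximizers of $\Phi_\tau$.} Fix $z\in\Pi$, write $\eta=\eta(z)$, and assign values as in Lemma~\ref{lem:layout}(c). Each gate satisfies $v_i\le(a\uparrow b)+\eta'$ with $\eta'=O(\eta)$, even when the constant input is taken to be exactly $1$. Put
\[
d_i=\max\{0,(a\uparrow b)-v_i\},\qquad \Delta_i=v_i-v_i^*(x),\qquad E_i=\max_{j\le i}|\Delta_j|,\qquad E_0=0.
\]
Then $\Delta_i\le2E_{i-1}-d_i+\eta'$ and $E_i\le2E_{i-1}+d_i+\eta'$. The second inequality gives $2E_{i-1}\le\sum_{j<i}2^{i-j}(d_j+\eta')$. Since $\sum_{i>j}8^{-i}2^{i-j}\le8^{-j}/3$, we obtain
\begin{equation}\label{eq:gates}
\sum_i8^{-i}v_i\le\phi(x)-\frac23\sum_i8^{-i}d_i+\eta' .
\end{equation}
Taking $\eta=0$ shows that $\phi(x)$ is the maximum of $w_1$ over the solutions with input $x$. In particular, $\phi$ is concave.

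In general $w_1=\sum_i8^{-i}v_i+O(\eta)$, and $|z|$ equals a constant plus $x+O(D\eta)$. So there are an absolute constant $C$ and numbers $C_\tau$, independent of $z$, such that for $|\tau|\le2$
\[
\Phi_\tau(z)\le C_\tau+3\tau x+\phi(x)-\frac23\sum_i8^{-i}d_i+(CD-g^*)\eta .
\]
Equality holds when $\eta=0$ and all $d_i=0$. Choose an integer $g^*>CD$ with $g^*=O(D)$. Then
\begin{equation}\label{eq:max}
z\text{ maximizes }\Phi_\tau\iff \eta(z)=0,\quad v=v^*(x),\quad x\text{ maximizes }3\tau x+\phi(x)\text{ on }[0,1].
\end{equation}

\medskip\emph{The queries.} On the center line of band $i$, place $\zeta_i$ at $s_1=2R$ and a \emph{reference} sample of class $2$ at $s_1=3R$. This reference and the $k-1$ outer satellites of the band have squared distance at most $R^2+\frac3{16}(k-2)^2$ from $\zeta_i$. Other references and other outer satellites of class $1$ have squared distance at least $R^2+\frac3{16}k^2$. The remaining core points have $s_1\le R-1$, and hence squared distance at least $(R+1)^2>R^2+k^2$. The $k$ neighbors of $\zeta_i$ are therefore the intended ones.

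The references are at least $2R>1/\lambda_\tau$ from the core. They all have the same class, so a $\lambda_\tau$-optimal plan leaves their mass in place. By Lemma~\ref{lem:core} and \eqref{eq:max}, the votes of such a plan at $\zeta_i$, multiplied by $K$, are
\begin{equation}\label{eq:votes}
\big((k-1)(1-o_i(x)),\ 1,\ 0\big),
\end{equation}
where $x$ maximizes $3\tau x+\phi(x)$. As $k\ge3$, the rule returns $1+o_i(x)$ whenever $o_i(x)\in\{0,1\}$.

\medskip\emph{The guards.} Let $\delta_0=\eps/(4k)$ and $d_\pm=\frac32(R\pm\eps)=1/\lambda_{\pm1}$. We add two groups of samples, more than $10R$ from each other and from all earlier samples and queries. Each group lies on a line parallel to $e_1$. It is made of clusters with spacing $\delta_0/(2k)$, each of diameter at most $\delta_0$. This completes $X$.

The first group has clusters $G_1$ and $G_2$ at distance $d_+$. For $m=1,2$, the cluster $G_m$ consists of $k$ samples of class $m$, and a guard with label $m$ lies between two of them. If $1/\lambda<d_+$, both guards are correct for every $\lambda$-optimal plan, by Lemma~\ref{lem:dual}(b).

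Conversely, suppose both are correct for a $\lambda$-optimal plan on $S$, with any $\lambda\ge0$. Take the Lipschitz certificate of Lemma~\ref{lem:dual}(a). For $m=2,3$, some point of $G_1$ has $p_m<p_1$. At that point $f_m=0$ by (C1), and $f_1+f_2+f_3=1$ by (C2). Hence $f_1\ge1-\lambda\delta_0$ somewhere in $G_1$. Likewise $f_1=0$ somewhere in $G_2$. Thus $1-\lambda\delta_0\le\lambda(d_++2\delta_0)$, which gives
\begin{equation}\label{eq:guard}
\lambda>0\qquad\text{and}\qquad 1/\lambda\le d_++3\delta_0\le1/\lambda_2 .
\end{equation}

The second group has clusters $G_3$ and $G_4$ at distance $d_-$. The cluster $G_3$ has $k-1$ samples of class $1$, and $G_4$ has $k-1$ samples of each of the classes $2$ and $3$. On the side away from $G_4$, place a guard with label $2$ at distance $R$ from $G_3$, and one sample of class $2$ at distance $2R$. The neighbors of this guard are $G_3$ and that sample. If $1/\lambda<d_-$, no mass enters or leaves these neighbors. The rule then returns $1$, which is incorrect.

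We claim that this guard is correct when $\lambda=\lambda_\tau$ with $|\tau|\le\frac13$. In this range $1/\lambda-d_-\ge\eps$ and $\lambda d_-\ge\frac12$, and $G_3\cup G_4$ is optimized separately. Let $a=\sum_{\xi\in G_3}\max_mp_m(\xi)$. Let $m_2,m_3$ be the masses of classes $2,3$ moved to $G_3$. On $G_3\cup G_4$,
\begin{align*}
J+\lambda c&\ge a+(k-1)-\min(m_2,m_3)+\lambda d_-(k-1-a+m_2+m_3)\\
&\ge(k-1)(1+\lambda d_-)+a(1-\lambda d_-).
\end{align*}
Gathering all mass at the point of $G_4$ nearest to $G_3$ achieves at most $(k-1)(1+\lambda d_-+3\lambda\delta_0)$. So every optimal plan has $a\le3(k-1)\delta_0/\eps<1$. The isolated sample of class $2$ has weight $1$, which proves the claim.

\medskip\emph{Part (i).} Let $x_\sigma$ be the midpoint of $I_\sigma$. Put $\tau=-\phi'_+(x_\sigma)/3$, using the right derivative. Then $|\tau|\le\frac19$, and $x_\sigma$ maximizes $3\tau x+\phi(x)$. By \eqref{eq:max} and Lemma~\ref{lem:core}, some $\lambda_\tau$-optimal plan $\gamma$ on $X$ has input $x_\sigma$. Set $\vartheta_\sigma=c(\gamma)/K$.

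By Lemma~\ref{lem:dual}(d), every optimizer at this radius is $\lambda_\tau$-optimal on $X$. So the guards are correct and \eqref{eq:votes} holds, although possibly with another maximizing input $x$. The maximizers of $\Phi_\tau$ form a convex set on which $v=v^*(x)$. Therefore $o$ is affine on the interval of maximizing inputs. It equals $\Gamma(\sigma)$ near $x_\sigma$ by (P1), and hence on that whole interval. This proves (i).

\medskip\emph{Part (ii).} Take $\lambda$ from Lemma~\ref{lem:dual}(c). Correctness of the first two guards gives \eqref{eq:guard}, and correctness of the third gives $1/\lambda\ge d_-$. Thus $\lambda=\lambda_\tau$ for some $\tau\in[-1,2]$. Formula \eqref{eq:votes} then holds for some $x$, and (P2) finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tuning}}

\begin{proof}
(a) Apply Theorem~\ref{thm:circuit} to $\Gamma(\sigma)=\sigma_L$. We first check that the radii $\vartheta_\sigma$ can be chosen in the same order as the points $x_\sigma$. By \eqref{eq:Jc}, the cost on the core is a constant plus $3Rx_\sigma-\eps\phi(x_\sigma)$, which increases strictly with $x_\sigma$. By concavity of $\phi$, the chosen $\lambda_\tau$ does not increase with $x_\sigma$. On the rest of $X$, fix one optimal plan for each $\tau$. Comparing the optimality inequalities for two values of $\lambda$ shows that its cost does not decrease when $\lambda$ decreases. This gives the required order.

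The $2^{L-1}$ prefixes of length $L-1$ correspond to disjoint intervals of $x$. Each contains one point $x_\sigma$ with $\sigma_L=0$ and one with $\sigma_L=1$. The label at $\zeta_1$ therefore changes in each of $2^{L-1}$ disjoint ranges of radii.

(b) Apply Theorem~\ref{thm:circuit}(i) to the identity map on $\{0,1\}^q$.

(c) Given a circuit with one output, use the three guards and the query $\zeta_1$ with label $2$. If the circuit is satisfiable, Theorem~\ref{thm:circuit}(i) gives a radius at which all LFDs are correct on all four. Otherwise, by Theorem~\ref{thm:circuit}(ii), the rule returns $1$ at $\zeta_1$ whenever it is correct on the guards. This is a polynomial-time reduction from circuit satisfiability.
\end{proof}

\end{document}
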